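# A SHORT PROOF OF THE MINIMAX RATES FOR DENSITY LEVEL SETS

Claude

*Autonomous unpublished manuscript*

Suppose that the $\lambda$-level set of a bounded density $f$ on $\mathbb R^2$ is star-shaped with a boundary of Hölder smoothness $\gamma>0$, and that $|f-\lambda|$ behaves near the boundary like the $\alpha$th power of the radial distance to it, $\alpha\ge0$. Tsybakov (1997) showed that a piecewise-polynomial excess mass estimator has the optimal rate of convergence in the symmetric difference and Hausdorff metrics. We give a short, self-contained proof for the same estimator. The upper bound follows from one pointwise inequality and a geometric series. The lower bound follows from one construction and the Cauchy–Schwarz inequality. Each argument covers both metrics and all $\gamma$ and $\alpha$. Like the original proof, ours uses the upper bound on $|f-\lambda|$ throughout a strip around the boundary. Without that bound the estimator can fail to be optimal, but a modified estimator attains the same rates.

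*AMS subject classifications.* 62G05, 62G20.

*Key words and phrases.* Density level set, excess mass, exponential moment, minimax lower bound.

## 1. Problem statement

We observe independent points $X_1,\dots,X_n$ with a common unknown density $f$ on $\mathbb R^2$. For a given $\lambda>0$, the object to be estimated is
$$G=G_f(\lambda)=\{x: f(x)\ge\lambda\}.$$
An estimator is a closed set $\hat G_n$ depending measurably on the sample. Its error is $d(G,\hat G_n)$, where $d$ is either the Lebesgue measure of the symmetric difference, $d_1(G,G')=\operatorname{mes}(G\triangle G')$, or the Hausdorff distance $d_\infty$.

A *loss function* is a nondecreasing function $w\not\equiv0$ on $[0,\infty)$ with $w(0)=0$ and at most polynomial growth. An estimator $G_n^*$ has the *optimal rate* $\psi_n$ on a class $\mathscr F$ if
$$\limsup_{n\to\infty}\ \sup_{f\in\mathscr F}E_f\,w\big(\psi_n^{-1}d(G,G_n^*)\big)<\infty,\tag{1}$$
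$$\liminf_{n\to\infty}\ \inf_{\hat G_n}\ \sup_{f\in\mathscr F}E_f\,w\big(\psi_n^{-1}d(G,\hat G_n)\big)>0.\tag{2}$$
Rates are specified up to a constant factor, which may depend on $w$ (see Remark 3).

Estimation by maximizing the empirical excess mass goes back to Hartigan (1987) and Müller and Sawitzki (1991). Polonik (1995) obtained $d_1$-rates for global maximizers by empirical process methods. Theorem 1 of Tsybakov (1997), the subject of this paper, determines the optimal rates in both metrics for star-shaped sets and shows that local maximizers attain them. Singh, Scott and Nowak (2009) obtained the Hausdorff rate with a histogram for more general sets with Lipschitz-type boundaries; they take the lower bound from Tsybakov's paper. Rigollet and Vert (2009) studied plug-in estimators under smoothness assumptions on $f$ itself. We know of no proof of the whole theorem other than the original one.

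The original upper bound combines estimates of means and variances, Bernstein's inequality and a decomposition of the parameter set into shells. The lower bound uses Fano's lemma, the Varshamov–Gilbert bound, a perturbation with a correction for its mass, and a separate set of hypotheses for each metric. The last step of the upper bound and the case $\alpha=0$ of the lower bound are referred to Korostelev and Tsybakov (1993).

Two observations let us dispense with these steps. First, at a suitable value of its argument, the Laplace transform of an excess mass difference is controlled by a pointwise inequality, (12) below. Summing over the candidate polynomials gives an exponential moment of the local error, and Jensen's inequality gives both risks. Second, hypotheses can be obtained by *moving* bumps around a circle. They then all have the same mass, and the two metrics differ only in the number of positions open to each bump.

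The general devices involved are known. Summation of Laplace transforms over a discrete parameter set appears in Golubev and Spokoiny (2009, Theorem 2.1); see also van Erven et al. (2015) for exponential moments as a substitute for variance conditions. Testing one coordinate at a time is the idea of Assouad (1983). One bump per block is the analog of the independent blocks prior of sparse estimation [Johnstone (2019)]. Inequality (16) is a standard $\chi^2$ bound [see Guntuboyina (2011), Example II.8]. The estimator, its comparison with a rounded Taylor polynomial and the scale of the bumps are Tsybakov's. No result from these works is assumed in the proofs.

## 2. Classes of sets and classes of densities

Write $x=(r,\varphi)$ in polar coordinates. Fix positive numbers $\gamma,L,h,\delta_0,\sigma$ and $b_1<b_2$, together with $f_{\max}>\lambda$ and $\alpha\ge0$. Let $k$ be the largest integer strictly below $\gamma$. The class $\Sigma(\gamma,L)$ consists of the $2\pi$-periodic, $k$ times differentiable functions $g$ with
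$$|g^{(k)}(\varphi)-g^{(k)}(\varphi')|\le L|\varphi-\varphi'|^{\gamma-k}.$$

A probability density $f$ belongs to $\mathscr F_{\gamma,\alpha}$ if the following conditions hold.

**C1.** $f\le f_{\max}$.

**C2.** $G_f(\lambda)=\{x:r\le g(\varphi)\}$ for a *shape function* $g\in\Sigma(\gamma,L)$ with $g\ge h$.

**C3.** If $\alpha=0$, then $|f-\lambda|>\delta_0$ everywhere. If $\alpha>0$, then
$$b_1|r-g(\varphi)|^\alpha\le|f(x)-\lambda|\le b_2|r-g(\varphi)|^\alpha\quad\text{when }|f(x)-\lambda|\le\delta_0,\tag{3}$$
and the right inequality holds throughout a strip around the boundary:
$$|f(x)-\lambda|\le b_2|r-g(\varphi)|^\alpha\quad\text{when }|r-g(\varphi)|\le\sigma.\tag{4}$$

Tsybakov (1997) takes $\delta_0$ to be sufficiently small. Our explicit standing assumption is
$$2\delta_0<\min(\lambda,f_{\max}-\lambda),\qquad \pi(\lambda+2\delta_0)(h+2\sigma)^2<1.\tag{5}$$
It holds for all small $\delta_0$ and $\sigma$ if $\pi\lambda h^2<1$. Otherwise the class is empty, since its members exceed $\lambda$ on $\{r<h\}$.

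**Remark 1.** The definition in Tsybakov (1997) displays only (3), but the proof uses (4) in display (14) of that paper. For continuous $f$, the intermediate value theorem along rays shows that (3) implies (4) with $\sigma=(\delta_0/b_2)^{1/\alpha}$. For discontinuous $f$, (3) alone permits a jump along part of the boundary. Section 4 shows that under this wider reading the rates remain correct, while the assertion about the particular estimator becomes false.

**Remark 2.** The shape functions are uniformly bounded. Indeed, $\operatorname{osc}g^{(k)}\le L\pi^{\gamma-k}$ by periodicity. For $1\le j\le k$ the function $g^{(j)}$ has a zero, so $\operatorname{osc}g^{(j-1)}\le\pi\operatorname{osc}g^{(j)}$. Since also $\pi\lambda(\min g)^2\le1$, we get $g\le(\pi\lambda)^{-1/2}+L\pi^\gamma$. From now on $R>h$ is any fixed upper bound for the shape functions.

## 3. Level set estimators for $\mathscr F_{\gamma,\alpha}$

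We recall Tsybakov's estimator. Put $a_n=1$ if $d=d_1$ and $a_n=\log n$ if $d=d_\infty$. With $[\cdot]$ denoting the integer part, let
$$M=\big[(n/a_n)^{1/((2\alpha+1)\gamma+1)}\big],\qquad\delta=1/M,\qquad\varepsilon=\delta^\gamma .$$
Divide $[0,2\pi)$ into the intervals $I_l=[\varphi_{l-1},\varphi_l)$, $l=1,\dots,M$, where $\varphi_l=2\pi l\delta$. Let $\mathscr P_l$ be the finite set of polynomials
$$p(\varphi)=\varepsilon\sum_{j=0}^k m_jy^j,\qquad y=(\varphi-\varphi_{l-1})/\delta,\tag{6}$$
that have integer coefficients $m_j$ and satisfy $h\le p\le R$ on $I_l$. The set $B(p)=\{x:\varphi\in I_l,\ r\le p(\varphi)\}$ has empirical excess mass
$$J(p)=\frac1n\sum_{i=1}^nI\{X_i\in B(p)\}-\lambda\operatorname{mes}B(p).$$
Let $\hat p_l$ maximize $J$ over $\mathscr P_l$. The estimator $G_n^*$ is the closure of $\bigcup_lB(\hat p_l)$.

**Theorem 1.** *Let $\gamma>0$ and $\alpha\ge0$, and assume (5). For every loss function, $G_n^*$ has the optimal rate on $\mathscr F_{\gamma,\alpha}$, and this rate is*
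$$\psi_n=\begin{cases}n^{-\gamma/((2\alpha+1)\gamma+1)},&d=d_1,\\ (n/\log n)^{-\gamma/((2\alpha+1)\gamma+1)},&d=d_\infty.\end{cases}\tag{7}$$
*More precisely, there are constants $c_0,C_0>0$ such that, for all large $n$,*
$$\sup_{f\in\mathscr F_{\gamma,\alpha}}E_f\exp\big(c_0\psi_n^{-1}d(G,G_n^*)\big)\le C_0,\tag{8}$$
$$\inf_{\hat G_n}\ \sup_{f\in\mathscr F_{\gamma,\alpha}}P_f\big(d(G,\hat G_n)\ge c_0\psi_n\big)\ge1/16.\tag{9}$$

The proof is in Section 5.

**Remark 3.** Inequality (8) gives (1) for every $w$ and every positive multiple of $\psi_n$. If $w(t)>0$, then (9) gives (2) for the sequence $(c_0/t)\psi_n$. In particular, $\psi_n$ itself serves when $w$ is positive on $(0,\infty)$. The same rescaling occurs in Lemma 4 of Tsybakov (1997), and it is needed for losses that vanish on a long interval. Indeed, for $d=d_\infty$, Lemma 2 below and Markov's inequality give $\sup_fP_f(d(G,G_n^*)>A\psi_n)\to0$ when $A$ is large.

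**Remark 4.** The original Hausdorff lower bound uses discs with an inward notch of depth of order $M^{-\gamma}$ and width of order $M^{-1}$. Two such sets are within Hausdorff distance $O(M^{-1})$, so that argument needs $\gamma\ge1$. Our bumps point outward and are spaced apart, which covers $\gamma<1$ as well.

## 4. Extensions

The two results of this section explain the role of (4). They are not used in the proof of Theorem 1.

**E1.** For $\alpha>0$, let $\mathscr F'_{\gamma,\alpha}$ be the larger class defined by C1, C2 and only the left inequality in (3). A one-sided condition of this kind is used by Singh, Scott and Nowak (2009). We now compare two polynomials only at points away from both graphs. Put
$$K=2L(2\pi)^\gamma+2\sum_{j=0}^k(2\pi)^j,\qquad\|p\|=\varepsilon^{-1}\sup_{I_l}|p|.$$
For $p,p'\in\mathscr P_l$ define
$$u_{p,p'}=(I_{B(p)}-I_{B(p')})\,I\{|r-p(\varphi)|>2K\varepsilon,\ |r-p'(\varphi)|>2K\varepsilon\},$$
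$$J(p,p')=\frac1n\sum_{i=1}^nu_{p,p'}(X_i)-\lambda\int u_{p,p'}.$$
Following the construction of estimators from pairwise tests in Birgé (2006), choose $\tilde p_l\in\mathscr P_l$ to minimize
$$\xi(p')=\max\{\|p-p'\|:p\in\mathscr P_l,\ J(p,p')\ge0\}.$$
Let $\tilde G_n$ be the closure of $\bigcup_lB(\tilde p_l)$.

**Theorem 2.** *Let $\gamma,\alpha>0$ and assume (5). Then (8) and (9) hold on every class between $\mathscr F_{\gamma,\alpha}$ and $\mathscr F'_{\gamma,\alpha}$, with $\tilde G_n$ in place of $G_n^*$.*

**E2.** For $G_n^*$ itself, condition (4) cannot simply be omitted.

**Proposition.** *Let $\gamma>1$, $\alpha>0$ and $d=d_1$, and assume (5). The supremum of $\psi_n^{-1}E_fd_1(G,G_n^*)$ over the densities satisfying C1, C2 and (3) tends to infinity.*

## 5. Proofs

The letters $c,C$ denote positive constants that depend only on the parameters of the class and on $R$. They may change from line to line. We take $n$ large, uniformly in $f$. Then $\varepsilon/\psi_n\to1$, and
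$$\Lambda:=n\delta\varepsilon^{2\alpha+1}\quad\text{satisfies}\quad 1\le a_n\le\Lambda\le2a_n.\tag{10}$$

### Proof of the upper bound of Theorem 1

Fix $f\in\mathscr F_{\gamma,\alpha}$, with shape function $g$, and an index $l$. For a function $p$ on $I_l$ write $\|p\|=\varepsilon^{-1}\sup_{I_l}|p|$. All norms on the polynomials of degree at most $k$ in $y\in[0,2\pi]$ are equivalent. Hence every $p$ of the form (6), with real coefficients, satisfies
$$\|p\|\ge c\sum_j|m_j|,\qquad\int_{I_l}|p|\,d\varphi\ge c\,\varepsilon\delta\|p\|.\tag{11}$$

**Lemma 1.** *There is $q\in\mathscr P_l$ with $\|q-g\|\le K$, where $K=2L(2\pi)^\gamma+2\sum_{j=0}^k(2\pi)^j$.*

*Proof.* Put $\kappa=K\varepsilon/(2(R-h))$ and $\bar g=(1-2\kappa)g+\kappa(h+R)$. For large $n$,
$$\bar g\in\Sigma(\gamma,L),\qquad\|\bar g-g\|\le K/2,\qquad h+K\varepsilon/2\le\bar g\le R-K\varepsilon/2.$$
Write the Taylor polynomial of $\bar g$ at $\varphi_{l-1}$ in the form (6) and round its coefficients to integers. The result $q$ satisfies $\|q-\bar g\|\le L(2\pi)^\gamma+\sum_j(2\pi)^j=K/2$. Both assertions follow. $\square$

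**Lemma 2.** *The local error $Z_l=\|\hat p_l-g\|$ satisfies $E_f\exp(c\Lambda Z_l)\le e^{C\Lambda}$.*

*Proof.* Take $q$ from Lemma 1 and any $p\in\mathscr P_l$. Put
$$u=I_{B(p)}-I_{B(q)},\qquad T=\{x:\varphi\in I_l,\ |r-q(\varphi)|\le2K\varepsilon\},\qquad t=\frac{\min(b_1,\delta_0)}{2f_{\max}}\,\varepsilon^\alpha\le1 .$$

Suppose that $x\notin T$. If $u(x)=1$, then $r>g(\varphi)+\varepsilon$. If $u(x)=-1$, then $r<g(\varphi)-\varepsilon$. By C2 and C3, therefore, $u(f-\lambda)\le-2tf_{\max}|u|$ outside $T$. On $T$ we have $|r-g(\varphi)|\le3K\varepsilon$, so $|f-\lambda|\le Ct$ by (4), or by C1 if $\alpha=0$. Since $e^z\le1+z+z^2$ for $|z|\le1$, at every point
$$(e^{tu}-1)f-\lambda tu\ \le\ tu(f-\lambda)+t^2f_{\max}|u|\ \le\ t^2\big(CI_T-f_{\max}|u|\big).\tag{12}$$

Now $\operatorname{mes}T\le C\varepsilon\delta$, and (11) gives
$$\int|u|\ge h\int_{I_l}|p-q|\,d\varphi\ge c\,\varepsilon\delta\|p-q\|.$$
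Also, $nt^2\varepsilon\delta$ is a constant multiple of $\Lambda$. Independence, the inequality $1+z\le e^z$ and (12) thus yield, for a constant $c_1>0$,
$$\begin{aligned}E_fe^{nt(J(p)-J(q))}&=\Big(1+\int(e^{tu}-1)f\Big)^n\exp\Big(-n\lambda t\int u\Big)\\&\le\exp\big(C\Lambda-2c_1\Lambda\|p-q\|\big).\end{aligned}\tag{13}$$

Because $J(\hat p_l)\ge J(q)$,
$$\begin{aligned}E_fe^{c_1\Lambda\|\hat p_l-q\|}&\le\sum_{p\in\mathscr P_l}e^{c_1\Lambda\|p-q\|}\,E_fe^{nt(J(p)-J(q))}\\&\le e^{C\Lambda}\sum_{m\in\mathbb Z^{k+1}}e^{-c(|m_0|+\dots+|m_k|)},\end{aligned}\tag{14}$$
where we used (11) and $\Lambda\ge1$. The last sum is a finite constant, and $Z_l\le\|\hat p_l-q\|+K$. $\square$

Comparing $G$ and $G_n^*$ along rays, we have
$$d_1(G,G_n^*)\le2\pi R\,\varepsilon\cdot\frac1M\sum_lZ_l,\qquad d_\infty(G,G_n^*)\le\varepsilon\max_lZ_l .$$
Jensen's inequality and Lemma 2 give
$$E_f\exp\Big(\frac cM\sum_lZ_l\Big)\le\frac1M\sum_l\big(E_fe^{c\Lambda Z_l}\big)^{1/\Lambda}\le e^C,$$
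$$E_f\exp\big(c\max_lZ_l\big)\le\Big(\sum_lE_fe^{c\Lambda Z_l}\Big)^{1/\Lambda}\le M^{1/\Lambda}e^C.$$
For $d=d_\infty$ we have $\Lambda\ge\log n\ge\log M$, so $M^{1/\Lambda}\le e$. This proves (8) in both metrics. $\square$

### Proof of the lower bound of Theorem 1

We place $N$ bumps on the circle $r=h$, each in one of $s$ possible positions, where
$$(N,s)=\big([M/2],\,2\big)\ \text{ if }d=d_1,\qquad(N,s)=\big(1,\,[M^{\min(\gamma,1)}]\big)\ \text{ if }d=d_\infty.$$
In both cases $s\ge2$, $Ns\le M$ and $\Lambda\le C\log s$.

*Construction of the family.* Label $Ns$ equally spaced angles as $\vartheta_{i,j}$, $1\le i\le N$, $1\le j\le s$. Fix a smooth function $\eta$ supported in $[-1,1]$, with $0\le\eta\le1=\eta(0)$. Let $\tau\in(0,1/2)$ be a small number, on which $c$ and $C$ will not depend. For $\omega\in\{1,\dots,s\}^N$ put
$$g_\omega(\varphi)=h+\tau^2\varepsilon\sum_{i=1}^N\eta\Big(\frac{\varphi-\vartheta_{i,\omega_i}}\delta\Big),\qquad G_\omega=\{x:r\le g_\omega(\varphi)\},$$
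with differences of angles taken in $(-\pi,\pi]$. Bumps at different positions have disjoint supports. Define
$$v_\omega(x)=\begin{cases}g_\omega(\varphi)-r,&|r-h|\le\tau\varepsilon,\\ h-r,&\text{otherwise},\end{cases}\qquad
\Psi(v)=\begin{cases}\operatorname{sign}(v)\min(b|v|^\alpha,2\delta_0),&\alpha>0,\\ 2\delta_0\operatorname{sign}(v),&\alpha=0,\end{cases}$$
where $b=(b_1+b_2)/2$ and $\operatorname{sign}(0)=1$. Finally, let
$$f_\omega(x)=\big(\lambda+\Psi(v_\omega(x))\big)\,I\{r\le\rho\}.$$
Rotating a bump does not change $\int f_\omega$. Hence, by (5), a single radius $\rho>h+2\sigma$ makes every $f_\omega$ a probability density.

Let $H(\omega,\omega')$ be the proportion of coordinates in which $\omega$ and $\omega'$ differ.

**Lemma 3.** *If $\tau$ is small enough, then:*

(i) *$f_\omega\in\mathscr F_{\gamma,\alpha}$, and its level set is $G_\omega$;*

(ii) *$\int_{r\le\rho}(f_\omega-f_{\omega'})^2/f_{\omega'}\le C\tau\Lambda/n$ whenever $\omega$ and $\omega'$ differ in one coordinate;*

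(iii) *$d(G_\omega,G_{\omega'})\ge c\tau^2\varepsilon H(\omega,\omega')$ for all $\omega,\omega'$.*

*Proof.* (i) The derivatives of $g_\omega-h$ of orders $j=k,k+1$ are bounded by $C\tau^2\delta^{\gamma-j}$. Thus
$$|g_\omega^{(k)}(\varphi)-g_\omega^{(k)}(\varphi')|\le C\tau^2\delta^{\gamma-k}\min(1,|\varphi-\varphi'|/\delta)\le C\tau^2|\varphi-\varphi'|^{\gamma-k},$$
and $g_\omega\in\Sigma(\gamma,L)$ for small $\tau$. Since $0\le g_\omega-h\le\tau^2\varepsilon$, at every point
$$|g_\omega(\varphi)-r-v_\omega(x)|\le\tau|v_\omega(x)|.\tag{15}$$
So $v_\omega$ and $g_\omega-r$ have the same sign, which identifies the level set. For $\alpha>0$ and small $\tau$, (15) also places $b|v_\omega|^\alpha$ between $b_1|r-g_\omega|^\alpha$ and $b_2|r-g_\omega|^\alpha$. This gives (3) and (4), since both concern only points with $r\le\rho$. Condition C1, and C3 for $\alpha=0$, follow from (5).

(ii) The two densities agree outside two pieces of the annulus $|r-h|\le\tau\varepsilon$, each of angular width $2\delta$. These have total area $8h\tau\varepsilon\delta$. On them $|v_\omega|,|v_{\omega'}|\le\varepsilon$, so $|f_\omega-f_{\omega'}|\le C\varepsilon^\alpha$, while $f_{\omega'}\ge\lambda-2\delta_0$.

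(iii) For $d=d_1$, each of the $NH$ differing coordinates contributes area at least $h\tau^2\varepsilon\delta\int\eta$, and $N\delta\ge1/4$.

For $d=d_\infty$ and $\omega\ne\omega'$, consider the tip of the bump of $G_\omega$. Its distance from the disc $r\le h$ is $\tau^2\varepsilon$. Its angular distance from the bump of $G_{\omega'}$ is at least $2\pi/s-\delta\ge\pi/s$. Its Euclidean distance from that bump is therefore at least $2h\sin(\pi/(2s))\ge2h/s\ge2h\varepsilon$. $\square$

Given an estimator $\hat G_n$, let $\hat\omega$ minimize $d(G_\omega,\hat G_n)$ over $\omega$. Fix $i$ and all coordinates of $\omega$ except the $i$th. Let $P_j$ be the law of the sample when $\omega_i=j$. By (ii) and $\Lambda\le C\log s$, we can fix $\tau$, independently of $n$, so small that
$$\int\Big(\frac{dP_j}{dP_1}\Big)^2dP_1\le\Big(1+\frac{C\tau\Lambda}n\Big)^n\le e^{C\tau\Lambda}\le s^{1/2}.$$
Two applications of the Cauchy–Schwarz inequality give
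$$\frac1s\sum_{j=1}^sP_j(\hat\omega_i=j)\le s^{-3/4}\sum_{j=1}^sP_1(\hat\omega_i=j)^{1/2}\le s^{-1/4}<\frac78.\tag{16}$$

Now draw $\omega$ uniformly at random and sample from $f_\omega$. Averaging (16) over $i$ and the other coordinates gives $EH(\hat\omega,\omega)\ge1/8$. Since $H\le1$, it follows that $H(\hat\omega,\omega)\ge1/16$ with probability at least $1/16$. On this event, the triangle inequality and (iii) give
$$d(G_\omega,\hat G_n)\ge\tfrac12d(G_\omega,G_{\hat\omega})\ge c\tau^2\varepsilon/32 .$$
The same probability bound must hold for at least one fixed $\omega$. This proves (9) and completes the proof of Theorem 1. $\square$

### Proof of Theorem 2

The lower bound is inherited from $\mathscr F_{\gamma,\alpha}$. For the upper bound, repeat the proof of Lemma 2 with $u=u_{p,q}$. This function vanishes on $T$, so (12) holds without (4). Removing the two strips lowers $\int|u|$ by at most $C\varepsilon\delta$. Hence (13) holds with $J(p,q)$ in place of $J(p)-J(q)$, and the summation (14) gives
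$$E_fe^{c_1\Lambda\xi(q)}\le e^{C\Lambda}.$$

If $J(\tilde p_l,q)\ge0$, then $\|\tilde p_l-q\|\le\xi(q)$. Otherwise $J(q,\tilde p_l)>0$ by antisymmetry, and $\|\tilde p_l-q\|\le\xi(\tilde p_l)\le\xi(q)$. Thus Lemma 2 holds for $\tilde p_l$, and (8) follows as before. $\square$

### Proof of the Proposition

Fix $A>0$ and an integer $D$ that is large in terms of $A$. Choose $r_0=r_0(n)\in\varepsilon(\mathbb Z+\frac12)$ converging to a point of $(h,\min(R,h+\sigma))$. With $y$ as in (6), let $W$ be the union over $l$ of the wedges $\{\varphi\in I_l,\ |Dy-\frac12|\le\frac1{10}\}$. Put
$$f=\lambda+2\delta_0\operatorname{sign}(r_0-r)\ \text{ on }W,\qquad f=\lambda+\Psi(r_0-r)\ \text{ elsewhere},$$
and truncate $f$ at the radius $\rho>h+2\sigma$ that gives mass one. Then C1, C2 and (3) hold with $g\equiv r_0$.

Fix $l$. Since $k\ge1$, the polynomial $p_0=r_0+\varepsilon(Dy-\frac12)$ belongs to $\mathscr P_l$ for large $n$, and $|p_0-r_0|\le\varepsilon/10$ on $W$. By (11), the number of $p\in\mathscr P_l$ with $\|p-r_0\|\le A$ is bounded in $n$. Each of them satisfies $|p-r_0|\ge\varepsilon/2$ at $y=0$ and $|dp/dy|\le CA\varepsilon$. For large $D$ it therefore satisfies $|p-r_0|\ge2\varepsilon/5$ on $W$. For such $p$,
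$$E_f\big(J(p_0)-J(p)\big)=\int_{B(p)\triangle B(r_0)}|f-\lambda|-\int_{B(p_0)\triangle B(r_0)}|f-\lambda|\ \ge\ \frac{c\,\varepsilon\delta}D-O(\varepsilon^{1+\alpha}\delta).$$
The first term on the right comes from $W$ and the second from its complement; constants in $O(\cdot)$ may depend on $A$ and $D$. The variance of $J(p_0)-J(p)$ is $O(\varepsilon\delta/n)$, so Chebyshev's inequality gives
$$P_f\big(J(p)\ge J(p_0)\big)=O\big((n\varepsilon\delta)^{-1}\big)=O(\varepsilon^{2\alpha})\to0.$$
Consequently $P_f(\|\hat p_l-r_0\|>A)\to1$ uniformly in $l$. Summing the second inequality of (11) over the sectors, we obtain $E_fd_1(G,G_n^*)\ge cA\varepsilon$ for large $n$, with $c$ independent of $A$. Since $A$ is arbitrary, the Proposition follows. $\square$
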